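\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[boxed]{algorithm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{The Minimax Regret of Online Influence Maximization\\ with Edge-Level Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online influence maximization is the problem for which combinatorial bandits with probabilistically triggered arms were introduced. In each of $T$ rounds, a learner picks seeds in a network with $n$ nodes and $m$ edges of unknown influence probabilities, and observes the edges tried by the resulting cascade. Treating edges as base arms gives regret $\tO(n\sqrt{mT})$ under the best known analyses. We show that the minimax regret is $\widetilde\Theta(n^{3/2}\sqrt T)$ for all $T\ge n$. The upper bound holds for every directed graph, every family of feasible seed sets and every offline $(\alpha,\beta)$-approximation oracle. It does not depend on the number of edges or seeds, and it has no lower-order term. In the worst case, learning the best seed set is therefore no harder, up to logarithms, than learning the best single seed. Our algorithm does not inflate any edge estimate. It adds phantom followers to the empirical network and calls an ordinary influence maximization oracle, so it runs in polynomial time under cardinality, matroid and knapsack constraints. The bound remains true when the edges leaving each node are arbitrarily correlated, although the model then has exponentially many parameters.
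\end{abstract}

\paragraph{keywords:} combinatorial multi-armed bandit, probabilistically triggered arms, social influence maximization, minimax regret.

\section{Introduction}

In a stochastic multi-armed bandit, a learner repeatedly chooses among arms with unknown reward distributions. Its regret is the expected reward it loses by not knowing the best arm in advance. With $n$ arms, $T$ rounds and rewards in $[0,1]$, the optimal worst-case regret is of order $\sqrt{nT}$. The price of learning is thus governed by the number of unknown means.

Viral marketing leads to a much larger learning problem. A company chooses seed users in a social network with $n$ nodes and $m$ edges. Influence spreads from the seeds by the independent cascade model \citep{kempe03}, and the reward is the number of users reached. The $m$ influence probabilities are unknown, and an edge is observed only when the cascade reaches its tail. There are exponentially many seed sets, the reward is nonlinear, and the offline problem is NP-hard. To capture this task, \citet{CWYW16} extended combinatorial multi-armed bandits (CMAB) to probabilistically triggered arms. Their CUCB algorithm has regret $\tO(n\sqrt{m^3T/p^*})$, where $p^*$ is the least nonzero triggering probability and $\tO$ hides logarithmic factors. They asked whether their bounds are tight, and whether more can be done for influence maximization in particular.

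Later work improved the bound several times, as the table shows. All of these analyses pay for each unknown edge.

\begin{center}
\begin{tabular}{lll}
\hline
 & Regret & When $m=\Theta(n^2)$\\
\hline
\citet{CWYW16} & $\tO(n\sqrt{m^3T/p^*})$ & $n^4\sqrt{T/p^*}$\\
\citet{WC17} & $\tO(nm\sqrt T)$ & $n^3\sqrt T$\\
Implied by \citet{HG26,ZN26} & $\tO(n\sqrt{mT})$ & $n^2\sqrt T$\\
Theorem~\ref{thm:upper} & $\tO(n^{3/2}\sqrt T)$ & $n^{3/2}\sqrt T$\\
Theorem~\ref{thm:lower} (lower bound) & $\Omega(n^{3/2}\sqrt T)$ & $n^{3/2}\sqrt T$\\
\hline
\end{tabular}
\end{center}

A natural way to avoid paying for edges is to prove concentration for the spread of each seed set and take a union bound. This meets two obstacles. First, with $k$ seeds the union bound costs a factor $\sqrt k$, which can be as large as the factor we hoped to save. Second, the number of samples of each edge depends on the samples themselves, so the estimated spread of even a fixed set is biased.

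In this paper we show that neither the edges nor the seeds have to be paid for. With a single seed, the problem is an $n$-armed bandit with rewards in $[0,n]$, and its regret is of order $n\sqrt{nT}$. We attain this rate, up to logarithms, for an arbitrary family of seed sets.

The main idea is the following. Let $U$ be the set of nodes that have been observed about $N$ times. Fix a target node and the states of all edges whose tails lie outside $U$. The seed set then affects the target only through one bit, which says whether the target is reached without the help of $U$, and through the set of nodes at which the cascade \emph{enters} $U$. This entry set is small on average, because a node that is reached often soon has many more than $N$ observations. So the seed sets have a short description as far as $U$ is concerned, however large they are. We turn this description into a regret bound by replaying the learner's samples in an auxiliary simulation, one value of $N$ at a time.

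In summary, our contributions are: (a) an algorithm with $(\alpha,\beta)$-approximation regret $O(n^{3/2}\sqrt T\log^3(nT))$ that needs only a standard offline oracle; (b) a lower bound that matches up to the logarithmic factor at every horizon; (c) polynomial-time implementations under the usual seed constraints; and (d) an extension, with the same bound, to arbitrary correlation among the edges leaving a node.

\paragraph{Related work.}
The model, the oracle and the notion of regret are those of \citet{CWYW16}. \citet{WC17} and \citet{WKVV17} removed the factor $1/p^*$. \citet{MM19} and \citet{LZW22} used variance information to reduce the dependence on the number of arms played in a round, with bounds that still sum over all base arms.

The algorithms closest to ours are those of \citet{PHWV20}, who add to the empirical spread a submodular bonus built from node counters. We use the same general device. Their bonuses come from a confidence ellipsoid for all $m$ edges, and their gap-dependent bound scales as $mn^3$. Our bonus does not involve the degrees. The closest regret bounds are due to \citet{HG26} and \citet{ZN26}, who sharpen a framework of \citet{AGN24}. For monotone problems with $m$ independent binary variables and rewards in $[0,1]$, they obtain regret $\tO(\sqrt{mT})$. Taking one variable per edge gives the third row of the table. Their rate is optimal for general monotone problems, so going below it requires the structure of cascades.

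Online submodular maximization gives guarantees that ignore the graph but compete only with a $1-1/e$ fraction of the optimum \citep{SG08,KJL16}. The recent bound of \citet{NT26}, rescaled to rewards in $[0,n]$, is $\tO(kn^{3/2}\sqrt T)$ for $k$ seeds. It needs only bandit feedback, but it is larger than ours by a factor $k$ and does not improve when a better oracle is available. Other feedback models have also been studied, including local \citep{CV16}, pairwise \citep{VKW17} and node-level feedback \citep{LKT20,ZCSZ22,ADG26}. We do not treat them here.

Our proofs borrow several tools. Disjoint batches of doubling size, with a union bound over the times at which batches are completed, come from \citet{ZCLD24}. Summing conditional variances along a trajectory is standard in reinforcement learning \citep{AOM17}. Averaging over permutations of a sample is due to \citet{Hoeffding63}. The exponentially growing rates in our simulation are modeled on the prices of \citet{AAP93}. The lower bound uses the change of measure of \citet{ACFS02}, with probabilities of order $1/k$ as in lower bounds for cascading bandits \citep{VSSS22}.

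\paragraph{Paper organization.}
Section~\ref{sec:model} defines the problem. Section~\ref{sec:alg} presents the algorithm, the two theorems and their proofs. Section~\ref{sec:app} gives efficient implementations and the extension to correlated edges. Section~\ref{sec:concl} lists open questions.

\section{Online Influence Maximization Framework}\label{sec:model}

The learner knows a directed graph $G=(V,E)$ with $n\ge2$ nodes, a nonempty family $\calS$ of subsets of $V$, and the horizon $T$. Each edge $e$ is \emph{live} with an unknown probability $p_e$, independently of the other edges. The \emph{row} of a node $u$ is the binary vector that records which edges leaving $u$ are live. We write $D_u$ for its distribution.

Given a seed set $S$, a node is \emph{active} if it is reachable from $S$ along live edges. In particular, seeds are active. Let $\pi_u(S)$ be the probability that $u$ is active. The \emph{influence spread} is $\sigma(S)=\sum_u\pi_u(S)$. Let $\opt=\max_{S\in\calS}\sigma(S)$, and fix a maximizer $S^*$.

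In round $t$, the learner selects $S_t\in\calS$ and all rows are drawn afresh. The reward is the number of active nodes, and the learner observes the rows of the active nodes. In CMAB terms, the edges are base arms, and an arm is triggered when its tail is active.

\begin{definition}[$(\alpha,\beta)$-approximation oracle]
The oracle takes a directed graph whose node set contains $V$, together with edge probabilities. It returns a set in $\calS$. With probability at least $\beta$, the spread of this set in the given graph is at least $\alpha$ times the largest spread of a set in $\calS$.
\end{definition}

The oracle solves the ordinary offline problem for one vector of probabilities. It is never asked to optimize over a confidence region.

\begin{definition}[$(\alpha,\beta)$-approximation regret]
The regret after $T$ rounds is
\[
\Reg_{\alpha,\beta}(T)=T\alpha\beta\cdot\opt-\E\Big[\sum_{t=1}^T\sigma(S_t)\Big].
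\]
\end{definition}

\section{PhantomUCB Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} uses the parameters
\[
L=\lceil\log_2(2nT)\rceil,\qquad H=2L^2\big\lceil\sqrt{T/n}\,\big\rceil,\qquad N_j=2^jH\quad(j\ge0).
\]
Each node collects its observed rows in batches of sizes $N_1,N_2,\dots$. Its \emph{level} is the number of batches it has completed, and its edge estimates are the means over the last completed batch. Since $N_L>T$, levels lie in $\{0,\dots,L-1\}$. All exploration is driven by $2n$ artificial nodes, called \emph{phantoms}, which are easily influenced by nodes of low level. Phantoms have no outgoing edges and cannot be seeds.

\begin{algorithm}[t]
\caption{PhantomUCB}\label{alg:main}
\begin{algorithmic}[1]
\STATE Give each node $u$ level $\ell(u)=0$ and an empty buffer. Set $\hat p_e=0$ for all $e\in E$.
\FOR{$t=1,\dots,T$}
\STATE Form $\bar G_t$ from $(G,\hat p)$ by adding $2n$ phantoms, with an edge of probability $2^{-\ell(u)}$ from each $u\in V$ to each phantom.
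\STATE Play $S_t=\mathrm{Oracle}(\bar G_t)$. Append the row of each active node to its buffer.
\FOR{each $u$ whose buffer holds $N_{\ell(u)+1}$ rows}
\STATE For each edge $e$ leaving $u$, set $\hat p_e$ to the fraction of these rows in which $e$ is live.
\STATE Increase $\ell(u)$ by one and empty the buffer.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every graph on $n$ nodes, all influence probabilities, every family $\calS$, every $(\alpha,\beta)$-approximation oracle and every $T\ge1$, PhantomUCB satisfies
\[
\Reg_{\alpha,\beta}(T)\le 465\,\lceil\log_2(2nT)\rceil^3\,n^{3/2}\sqrt T .
\]
\end{theorem}

The next theorem shows that only the logarithmic factor and the constant can be improved.

\begin{theorem}\label{thm:lower}
Let $1\le k\le n/16$ and $T\ge1$. There are a graph with $n$ nodes and fewer than $2n$ edges, and a set $C$ of its nodes, with the following property. If $\calS$ consists of the subsets of $C$ of size at most $k$, then for every algorithm there are influence probabilities under which
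\[
\Reg_{1,1}(T)\ge \frac{n}{300}\min\{T,\sqrt{nT}\}.
\]
For $k=1$, this also holds when every node of the graph may be chosen as the seed.
\end{theorem}

Regret never exceeds $nT$. Hence, for $n\ge16$, the minimax regret over instances with $n$ nodes is $\widetilde\Theta(n\min\{T,\sqrt{nT}\})$. Edges of probability zero may be added to the graph of Theorem~\ref{thm:lower}, so the rate is the same for every number of edges $m\ge2n$.

\subsection{Proof of the Theorems}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

The bound is trivial if $T<n$, so we assume $T\ge n$. Then $L\ge3$ and
\begin{equation}\label{eq:params}
2^L\ge 2nT,\qquad nLe^{-L}\le 1/T,\qquad 2L^2\sqrt{T/n}\le H\le4L^2\sqrt{T/n}.
\end{equation}
We use two standard facts.

\begin{fact}[\citealp{Hoeffding63}]\label{fact:hoeffding}
If $Y\in[0,4]$, then $\E e^{\eta(Y-\E Y)}\le e^{2\eta^2}$ for all $\eta>0$.
\end{fact}

\begin{fact}[Weighted maximal inequality]\label{fact:select}
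Let $(\Delta_\chi)$ be a finite family of random variables with $\E e^{\eta\Delta_\chi}\le e^{b}$, where $\eta>0$. Let the numbers $\mathrm{len}(\chi)$ satisfy $\sum_\chi e^{-\mathrm{len}(\chi)}\le1$. Then every random index $\hat\chi$ satisfies $\E\Delta_{\hat\chi}\le(b+\E\,\mathrm{len}(\hat\chi))/\eta$.
\end{fact}

Fact~\ref{fact:select} follows from Jensen's inequality, since $\E[\eta\Delta_{\hat\chi}-\mathrm{len}(\hat\chi)]\le\ln\sum_\chi e^{-\mathrm{len}(\chi)}\E e^{\eta\Delta_\chi}\le b$.

A cascade can be generated by looking at the row of a node only after the node has become active. We may therefore draw all rows in advance.

\begin{definition}[Tables and data]
For $u\in V$ and $1\le j\le L$, \emph{table} $(u,j)$ consists of $N_j$ independent rows with law $D_u$. Different tables are independent. While $u$ collects its $j$-th batch, each activation of $u$ uses the next row of this table. Let $\hat D_{u,j}$ be the product distribution whose means are the column means of table $(u,j)$. The \emph{data} are all tables and all random bits of the oracle.
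\end{definition}

The data determine the seed sets $S_t$ and the levels $\ell_t(u)$ at the start of each round $t$. The next lemma is the only property of $\hat D_{u,j}$ that we need.

\begin{lemma}[Shuffling]\label{lem:shuffle}
Each table $(u,j)$ can be rearranged at random, independently of the other tables, so that: (i) unconditionally, its rows are independent with law $D_u$; and (ii) given the data, its rows are exchangeable and each has law $\hat D_{u,j}$.
\end{lemma}
\begin{proof}
Apply an independent uniformly random permutation to each column.
\end{proof}

Let $\bar\sigma_t$ denote the spread in $\bar G_t$. It has the following description. Draw the rows from the current estimates, and let $A\subseteq V$ be the set reached from $S$. Independently, \emph{mark} each node $u$ with probability $2^{-\ell_t(u)}$. Say that an \emph{alarm} occurs if $A$ contains a marked node. Each phantom is reached with exactly the probability of an alarm, so
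\begin{equation}\label{eq:alarm}
\bar\sigma_t(S)/n=\E\big[\,|A|/n+2\cdot\I\{\text{alarm}\}\;\big|\;\text{data}\big].
\end{equation}
We first show that the phantoms make $S^*$ look good enough, however the levels depend on the data.

\begin{lemma}[Optimism]\label{lem:optimism}
For every $t$, we have $\E\bar\sigma_t(S^*)/n\ge\opt/n-2L/H-2/T$.
\end{lemma}
\begin{proof}
Explore the cascade from $S^*$ by repeatedly reading the row of the first active node, in a fixed order, whose row is still unread. A history $h$ lists the rows read so far. If the exploration has ended with active set $A$, put $F(h)=1-|A|/n$. Otherwise, let $u$ be the next node and put
\[
F(h)=\max\Big\{0,\ \max_{1\le j<L}\big(\E_{x\sim\hat D_{u,j}}F(h,x)-2^{-j}\big)\Big\}.
\]
Then $F(h)\in[0,1]$, and $F(h)$ depends only on the tables of nodes that are unread in $h$.

We claim that $1-\bar\sigma_t(S^*)/n\le F(\emptyset)$. Fix the data and continue the experiment of \eqref{eq:alarm} from $h$. Score $-1$ if a node read from now on is marked, and $1-|A|/n$ otherwise. Let $W(h)$ be the expected score. At terminal histories, $W=F$. If the next node $u$ has level $0$, then $W(h)=-1\le F(h)$. If it has level $j\ge1$, then backward induction and $F\ge0$ give
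\[
W(h)\le-2^{-j}+(1-2^{-j})\,\E_{x\sim\hat D_{u,j}}F(h,x)\le F(h).
\]
By \eqref{eq:alarm}, $1-\bar\sigma_t(S^*)/n\le W(\emptyset)$, which proves the claim.

It remains to bound $\E F(\emptyset)$. Let $\theta=L/H\le1/4$ and $\phi(z)=z+2\theta z^2$. On $[0,1]$, the function $\phi$ is increasing and $2$-Lipschitz. Fix a nonterminal history $h$ with next node $u$, and condition on the tables of all other nodes. Then $g(x)=F(h,x)$ is a fixed function. Let $\mu$ and $s^2$ be its mean and variance under $D_u$, and let $\hat\mu_j$ be its mean under $\hat D_{u,j}$.

By Lemma~\ref{lem:shuffle}, $\hat\mu_j$ is a conditional expectation of the average of $g$ over $N_j$ independent rows with law $D_u$. Jensen's inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give
\[
\E\exp\big(\theta N_j(\hat\mu_j-\mu)\big)\le\exp(N_j\theta^2s^2).
\]
Since $\theta N_j2^{-j}=L$, Markov's inequality yields $\Pr\{\hat\mu_j-2^{-j}>\mu+\theta s^2\}\le e^{-L}$. Hence $F(h)\le\mu+\theta s^2$ except with probability $Le^{-L}$, and
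\[
\E\phi(F(h))\le\phi(\mu)+2\theta s^2+2Le^{-L}=\E_{x\sim D_u}\phi(F(h,x))+2Le^{-L}.
\]
Remove the conditioning and apply this inequality along the exploration, which has at most $n$ steps. The rows are now drawn from the true distributions. As $z\le\phi(z)\le z+2\theta$, we get $\E F(\emptyset)\le1-\opt/n+2\theta+2nLe^{-L}$. The lemma follows from \eqref{eq:params}.
\end{proof}

The main task is to show that $\sum_t\bar\sigma_t(S_t)$ is not much larger than $\sum_t\sigma(S_t)$, although the oracle chooses $S_t$ after seeing the estimation errors. We pass from the true model to the empirical one a level at a time. An intermediate model may visit some node far more often than the learner did. To control this, we allow marking probabilities to be raised, at a cost.

\begin{definition}[Alarm vector]
An \emph{alarm vector} $\kappa$ has an entry $\kappa_{u,i}\in\{2^{-i},2^{-i+1},\dots,1\}$ for each $u\in V$ and $0\le i<L$. Its \emph{cost} is
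\[
c(\kappa)=\frac{16}{T}\sum_{u,i}N_i\,\kappa_{u,i}.
\]
\end{definition}

\begin{definition}[Hybrid experiment]
Fix the data, an alarm vector $\kappa$, and $0\le j<L$. \emph{Experiment $j$} draws a round $t\in\{1,\dots,T\}$ and a target $v\in V$ uniformly. A node $u$ of level $i=\ell_t(u)$ draws its row from $\hat D_{u,i}$ if $1\le i\le j$, and from $D_u$ otherwise. It is marked with probability $\kappa_{u,i}$. Given $t$, all these draws are independent. Let $A$ be the set reached from $S_t$. The payoff is $w_j=4-j/L$ if $A$ contains a marked node, and $\I\{v\in A\}$ otherwise. Let $Q_j(\kappa)$ be the expected payoff, and let
\[
\Psi_j=\max_\kappa\big(Q_j(\kappa)-c(\kappa)\big).
\]
\end{definition}

Both $Q_j$ and $\Psi_j$ are functions of the data. The two ends of the sequence $\Psi_0,\dots,\Psi_{L-1}$ are easy to bound.

\begin{lemma}[First and last hybrids]\label{lem:ends}
We have
\[
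\frac1{nT}\sum_t\bar\sigma_t(S_t)\le\Psi_{L-1}+\frac{16nLH}{T}
\qquad\text{and}\qquad
\E\Psi_0\le\frac1{nT}\E\sum_t\sigma(S_t)+\frac{4nL}{T}.
\]
\end{lemma}
\begin{proof}
For the first bound, take $\kappa_{u,i}=2^{-i}$, which has cost $16nLH/T$. Given $t$, experiment $L-1$ differs from the experiment of \eqref{eq:alarm} only in the rows of level-$0$ nodes. These nodes are always marked, so their rows do not affect the payoff. Since $|A|/n+2\le w_{L-1}$, the left-hand side is at most $Q_{L-1}(\kappa)$.

For the second bound, let $\Lambda_{u,i}=\sum_{t:\ell_t(u)=i}\pi_u(S_t)$. A union bound over marked nodes gives, for every $\kappa$,
\[
Q_0(\kappa)-c(\kappa)\le\frac1{nT}\sum_t\sigma(S_t)+\frac4T\sum_{u,i}\max\{\Lambda_{u,i}-4N_i,0\}.
\]
A Bernoulli variable $I$ with mean $\pi$ satisfies $\E e^{\pi/2-I}\le1$. Apply this round by round, conditionally on the past and on $S_t$, to the event that $u$ is active while at level $i$. This event occurs at most $N_{i+1}=2N_i$ times, so $\E e^{(\Lambda_{u,i}-4N_i)/2}\le1$. Since $\max\{z,0\}\le e^{z/2}$, each of the $nL$ maxima has expectation at most $1$.
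\end{proof}

We now fix $1\le j<L$ and compare $\Psi_j$ with $\Psi_{j-1}$. From here on, $\kappa$ denotes a maximizer in the definition of $\Psi_j$, chosen as a function of the data. Put
\[
N=N_j,\qquad B=\frac{N}{2L},\qquad K=\Big\lceil\frac{T}{128LN}\Big\rceil,\qquad M=KB\ge\frac{T}{256L^2}.
\]
Note that $B$ is an integer and $K\le T$. The following simulation is used only in the analysis.

\begin{definition}[Simulation]\label{def:sim}
Shuffle each table $(u,j)$ as in Lemma~\ref{lem:shuffle}, and treat it as a stack of rows. Then run $K$ \emph{blocks}. Block $r$ has four steps.
\begin{enumerate}
\item \textbf{Background.} Draw a fresh round $t$ and target $v$ uniformly, and let $U=\{u:\ell_t(u)=j\}$. Draw fresh rows and marks for all nodes outside $U$, as in experiment $j$ with vector $\kappa$. Experiments $j$ and $j-1$ treat these nodes in the same way.
\item \textbf{Summary.} Let $P$ be the set reached from $S_t$ without using an edge whose tail is in $U$. The block is \emph{void} if $P\setminus U$ contains a marked node or if $|P\cap U|>2^jL$. The \emph{entry set} is $Z_r=\emptyset$ in a void block, and $Z_r=P\cap U$ otherwise. Let $y_r=\I\{v\in P\}$.
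\item \textbf{Rates.} For each $u\in V$, let $d_u^r$ be the number of rows popped from its stack in earlier blocks. Put
\[
\lambda_u^r=\min\big\{1,\ 2^{\lfloor d_u^r/B\rfloor}\kappa_{u,j}\big\}.
\]
\item \textbf{Trials.} Run $B$ trials, each with fresh independent uniform \emph{coins} $\xi_u\in[0,1]$. In a void block, every trial ends at once in an alarm. Otherwise, the trial explores a cascade from $Z_r$, processing each reached node once, in a fixed order of priority. A node outside $U$ uses its background row and mark. A node $u\in U$ is marked if $\xi_u\le\lambda_u^r$; if it is not marked, it pops the top row of its stack and uses that row. The trial ends in an alarm as soon as it processes a marked node.
\end{enumerate}
A trial that ends in an alarm pays $w_{j-1}$. Any other trial pays $1$ if $y_r=1$ or it reaches $v$, and pays $0$ otherwise.
\end{definition}

An \emph{ideal trial} is a trial in which every popped row is replaced by a fresh draw from $D_u$. Let $\gamma_r$ be the expected payoff of an ideal trial, given the background, summary and rates of block $r$. Let $\bar\gamma$ be the average of $\gamma_1,\dots,\gamma_K$, and let $\bar Y$ be the average payoff of the $M$ actual trials. Finally, let $a$ be the expected fraction of the actual trials that end in an alarm. This expectation is over both the data and the simulation.

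The summary is useful because of one identity. Whatever rows the nodes of $U$ receive, the set $A$ reached from $S_t$ satisfies
\begin{equation}\label{eq:entry}
A=P\cup\{\text{nodes reached from }P\cap U\}.
\end{equation}
Indeed, if a live path from $S_t$ uses an edge with tail in $U$, then the first such tail lies in $P\cap U$.

We first show that both the growth of the rates and the sizes of the entry sets are controlled by $a$.

\begin{lemma}[Accounting]\label{lem:account}
Fewer than $N/2$ rows are popped from each stack. Moreover,
\[
\E\sum_{u}(\lambda_u^r-\kappa_{u,j})\le2Ka\quad\text{for every }r,
\qquad\text{and}\qquad
\E\sum_{r=1}^K|Z_r|\le2^{j+1}LKa .
\]
\end{lemma}
\begin{proof}
A block pops at most $B$ rows from a stack. Once $d_u^r\ge jB$, we have $\lambda_u^r=1$ and $u$ pops no more rows. So $u$ pops fewer than $(j+1)B\le N/2$ rows.

Fix $u$ and let $x_q=\min\{1,2^q\kappa_{u,j}\}$. The rate of $u$ moves from $x_{q-1}$ to $x_q$ only after its pops numbered $(q-1)B+1,\dots,qB$ have occurred. Each of these $B$ pops lies in a block that starts with more than $(q-2)B$ earlier pops of $u$. It is therefore made at a rate of at least $x_{q-1}/2\ge(x_q-x_{q-1})/2$. Hence $\lambda_u^r-\kappa_{u,j}$ is at most $2/B$ times the sum of the rates at which $u$ pops rows.

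Every pop is preceded by the inspection of a coin. An inspection at rate $\lambda$ causes an alarm with conditional probability $\lambda$, and each trial has at most one alarm. So the expected sum of the rates over all inspections is at most $Ma$. This gives the first inequality.

For the second, let $x=2^{-j}|Z_r|$, so that $x\le L$. A trial of block $r$ certainly ends in an alarm if $\xi_u\le2^{-j}$ for some $u\in Z_r$. Given $Z_r$, this has probability at least $1-e^{-x}\ge x/(1+x)\ge x/(2L)$. Now average over the trials.
\end{proof}

The next three lemmas lead from $Q_j$ to $\bar Y$, from $\bar Y$ to $\bar\gamma$, and from $\bar\gamma$ to $\Psi_{j-1}$. The first gains $a/L$, and each of the others loses half of this amount.

\begin{lemma}[Trials dominate experiment $j$]\label{lem:lowerview}
$\E Q_j(\kappa)+a/L\le\E\bar Y$.
\end{lemma}
\begin{proof}
Condition on the data, all backgrounds and all coins, so that only the shuffles are random. Fix a trial. The choice of the stack to pop next is always determined by the rows popped so far. Given all rows popped before the trial, the stacks are therefore still independent, and the remaining rows of each stack are exchangeable. So the top rows at the start of the trial have the same joint law as the bottom rows. By Lemma~\ref{lem:account}, the bottom rows are never popped. By Lemma~\ref{lem:shuffle}(ii), their joint law is $\prod_u\hat D_{u,j}$.

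Now complete the background of the trial as follows. Give each $u\in U$ its top row, and mark it if $\xi_u\le\kappa_{u,j}$. By the previous paragraph, given the data, the result is a sample of experiment $j$ with vector $\kappa$.

By \eqref{eq:entry} and $\lambda_u^r\ge\kappa_{u,j}$, if the trial has no alarm then this sample has none, and the two payoffs agree. If the trial has an alarm, it pays $w_{j-1}=w_j+1/L$, while the sample pays at most $w_j$. Taking expectations and averaging over the trials proves the lemma.
\end{proof}

\begin{lemma}[Trials are close to ideal trials]\label{lem:code}
$\displaystyle \E\bar Y\le\E\bar\gamma+\frac{a}{2L}+\frac{16L^4}{H}+\frac{96nH}{T}$.
\end{lemma}
\begin{proof}
A \emph{code} $\chi$ consists of three parts:
\begin{itemize}
\item for each node, a nondecreasing sequence of $T$ levels in $\{0,\dots,L-1\}$;
\item an alarm vector;
\item a set of triples $(r,u,y)\in\{1,\dots,K\}\times V\times\{0,1\}$, in which triples with the same $r$ have the same $y$.
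\end{itemize}
Let $z(\chi)$ be the number of triples. A level sequence is determined by the first round, if any, in which each level is reached. So the first two parts have at most $(T+1)^{nL}L^{nL}\le e^{2nL^2}$ values. There are at most $(2nK)^z\le2^{Lz}$ sets of $z$ triples, and $\sum_{z\ge0}(2/e)^{Lz}\le2$. Therefore
\[
\mathrm{len}(\chi)=3nL^2+Lz(\chi)\qquad\text{satisfies}\qquad\sum_\chi e^{-\mathrm{len}(\chi)}\le1 .
\]

To \emph{run} a code, perform the simulation with the levels and the alarm vector of the code. Skip every block that appears in no triple. In the other blocks, replace Step 2 by declaring the block not void and reading $Z_r$ and $y_r$ from the triples. All codes are run with the same shuffled stacks and the same coins as the actual simulation. Their backgrounds are generated from the same auxiliary uniform variables, which are independent of the data. Let $\Delta_\chi$ be the sum, over the trials that are run, of the payoff minus the expected payoff of the corresponding ideal trial.

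The run of a \emph{fixed} code never refers to the seed sets. Its backgrounds involve only the auxiliary variables and the tables of levels below $j$. Thus it sees the tables of level $j$ only by popping rows. By Lemma~\ref{lem:shuffle}(i), each popped row has law $D_u$ given everything the run has seen so far. So each trial, given its background and the earlier trials, is distributed as an ideal trial. It follows that $\Delta_\chi$ is a sum of at most $M$ martingale differences. Payoffs lie in $[0,4]$, and Fact~\ref{fact:hoeffding} gives $\E e^{\eta\Delta_\chi}\le e^{2\eta^2M}$ for all $\eta>0$.

Let $\hat\chi$ consist of the actual levels, the vector $\kappa$, and the triples $(r,u,y_r)$ with $u\in Z_r$. A block with $Z_r=\emptyset$, void or not, pops no row, and each of its trials pays exactly $\gamma_r$. Skipping such blocks changes nothing, so $\Delta_{\hat\chi}=M(\bar Y-\bar\gamma)$. Fact~\ref{fact:select} and Lemma~\ref{lem:account} now give
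\[
\E[\bar Y-\bar\gamma]\le2\eta+\frac{3nL^2}{\eta M}+\frac{2^{j+1}L^2Ka}{\eta M}
\le2\eta+\frac{768\,nL^4}{\eta T}+\frac{4L^3a}{\eta H}.
\]
In the last step we used $M\ge T/(256L^2)$ and $M/K=B=2^jH/(2L)$. Take $\eta=8L^4/H$.
\end{proof}

\begin{lemma}[Ideal trials are bounded by experiment $j-1$]\label{lem:upperview}
$\displaystyle \E\bar\gamma\le\E\Psi_{j-1}+\E c(\kappa)+\frac{a}{2L}+4e^{-L}$.
\end{lemma}
\begin{proof}
Let $\kappa^r$ be obtained from $\kappa$ by replacing each $\kappa_{u,j}$ with $\lambda_u^r$. It is again an alarm vector. Condition on the data and on blocks $1,\dots,r-1$. Then $\kappa^r$ is fixed, while the background of block $r$ is fresh. Complete this background by giving each $u\in U$ a fresh row from $D_u$ and a mark with probability $\lambda_u^r$. The result is a sample of experiment $j-1$ with vector $\kappa^r$.

By \eqref{eq:entry}, an ideal trial with these rows and marks has the same payoff as the sample, unless $|P\cap U|>2^jL$ and no node of $P\cap U$ is marked. All rates are at least $2^{-j}$, so this exception has probability at most $e^{-L}$. Hence
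\[
\E\gamma_r\le\E Q_{j-1}(\kappa^r)+4e^{-L}\le\E\Psi_{j-1}+\E c(\kappa^r)+4e^{-L}.
\]
If $K=1$, then $\kappa^r=\kappa$. If $K\ge2$, then $K\le T/(64LN)$, and Lemma~\ref{lem:account} gives
\[
\E[c(\kappa^r)-c(\kappa)]\le\frac{16N}{T}\cdot2Ka\le\frac{a}{2L}.
\]
Averaging over $r$ completes the proof.
\end{proof}

We can now assemble the pieces.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Add the inequalities of Lemmas~\ref{lem:lowerview}, \ref{lem:code} and~\ref{lem:upperview}. The terms in $a$ cancel. Since $\Psi_j=Q_j(\kappa)-c(\kappa)$ and $4e^{-L}\le nH/T$, we obtain
\[
\E\Psi_j\le\E\Psi_{j-1}+\frac{16L^4}{H}+\frac{97nH}{T}\qquad(1\le j<L).
\]
Summing over $j$ and applying Lemma~\ref{lem:ends} gives
\begin{equation}\label{eq:over}
\frac1{nT}\,\E\sum_t\big(\bar\sigma_t(S_t)-\sigma(S_t)\big)\le\frac{16L^5}{H}+\frac{113\,nLH}{T}+\frac{4nL}{T}.
\end{equation}
Spreads are nonnegative, so the oracle guarantees $\E\bar\sigma_t(S_t)\ge\alpha\beta\,\E\bar\sigma_t(S^*)$. Therefore
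\[
\Reg_{\alpha,\beta}(T)\le\alpha\beta\sum_t\big(\opt-\E\bar\sigma_t(S^*)\big)+\E\sum_t\big(\bar\sigma_t(S_t)-\sigma(S_t)\big).
\]
By Lemma~\ref{lem:optimism}, \eqref{eq:over} and \eqref{eq:params},
\[
\frac{\Reg_{\alpha,\beta}(T)}{nT}\le\frac{18L^5}{H}+\frac{114\,nLH}{T}\le(9+456)\,L^3\sqrt{n/T}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
The graph has a set $C$ of $\lfloor n/2\rfloor$ candidates and two stars. Each star has $h=\lfloor n/4\rfloor\ge n/5$ nodes, and its center activates its leaves with probability $1$. Any remaining nodes are isolated. Every candidate has an edge of probability $1$ to the first center.

Let $\delta=\frac14\min\{1,\sqrt{n/T}\}$. For $W\subseteq C$, instance $W$ gives each candidate $u$ an edge of probability $1-e^{-\theta_u}$ to the second center, where
\[
\theta_u=(1+\delta\,\I\{u\in W\})/k.
\]
A nonempty set $S\subseteq C$ then has spread $|S|+2h-h\exp(-\sum_{u\in S}\theta_u)$. If $|W|=k$, then $W$ is optimal, and every such $S$ with $|S|\le k$ satisfies
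\begin{equation}\label{eq:gap}
\opt-\sigma(S)\ge he^{-2}\Big(1+\delta-\sum_{u\in S}\theta_u\Big)\ge he^{-2}\delta\Big(1-\frac{|S\cap W|}{k}\Big).
\end{equation}
The empty set and the singletons outside $C$ have spread at most $h$. Their gap is at least $h(1-1/e)$, so the last bound in \eqref{eq:gap} holds for them too. The rest of the argument thus covers both versions of the theorem.

Let $T_u$ be the number of rounds in which candidate $u$ is a seed. Candidates have no incoming edges, so the row of $u$ is observed exactly $T_u$ times. Let $W'\subseteq C$ have $k-1$ elements, and let $u\in C\setminus W'$. Instances $W'$ and $W'\cup\{u\}$ differ in one edge. The state of that edge is distributed as the indicator that a Poisson variable, with mean $1/k$ or $(1+\delta)/k$ respectively, is positive. So the Kullback--Leibler divergence per observation is at most $(\delta-\ln(1+\delta))/k\le\delta^2/(2k)$. The chain rule and Pinsker's inequality give
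\[
\E_{W'\cup\{u\}}T_u\le\E_{W'}T_u+T\sqrt{\frac{\delta^2}{4k}\,\E_{W'}T_u}.
\]
There are at least $n/4$ choices of $u$, and $\sum_uT_u\le kT$. By concavity of the square root, the average of the right-hand side over $u$ is at most
\[
4kT/n+T\delta\sqrt{T/n}\le T/2 .
\]
If $W'$ and $u$ are uniform, then $W=W'\cup\{u\}$ is a uniform $k$-subset of $C$ and $u$ is uniform in $W$. Hence some $W$ satisfies $\frac1k\E_W\sum_t|S_t\cap W|\le T/2$. By \eqref{eq:gap}, the regret on this instance is at least
\[
he^{-2}\delta T/2\ge\frac{n}{300}\min\{T,\sqrt{nT}\}.\qedhere
\]
\end{proof}

\subsection{Discussions}

\paragraph{Comparing to CUCB.}
CUCB raises each edge estimate until it exceeds the true probability, and these increments accumulate over all edges that a cascade tries. PhantomUCB never forms a confidence region for the edges. Its bonus for reaching a node with $N$ samples is of order $nH/N$, whatever the degree of the node. The guarantee becomes nontrivial once $T$ exceeds $n$ times a polylogarithmic factor. At that point, most edges may have been observed only polylogarithmically many times.

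\paragraph{Where the structure of cascades is used.}
Inequality~\eqref{eq:over} does not use the guarantee of the oracle. It holds for any adaptive choice of seed sets, including one designed to exploit the estimation errors. The reason is \eqref{eq:entry}, together with the fact that the reward is an average of reachability events. This lets the code in Lemma~\ref{lem:code} record entry sets in place of seed sets.

\section{Applications}\label{sec:app}

\subsection{Viral marketing in polynomial time}

\begin{corollary}\label{cor:poly}
Let $\calS$ be defined by a cardinality, matroid or knapsack constraint on a set of candidate seeds. There is an algorithm with running time polynomial in $n$ and $T$ such that
\[
\Reg_{1-1/e,\,1}(T)=O\big(n^{3/2}\sqrt T\log^3(nT)\big).
\]
\end{corollary}
\begin{proof}
We may assume that $\calS$ contains a nonempty set, so the optimal spread in $\bar G_t$ is at least $1$. Sample polynomially many live-edge graphs from $\bar G_t$. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ the average reach of every $S\subseteq V$ is within $1/(2T)$ of $\bar\sigma_t(S)$.

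The average reach is a monotone submodular function. It can be maximized within a factor $1-1/e$ in polynomial time under a cardinality \citep{NWF78}, knapsack \citep{Svi04} or matroid constraint \citep{CCPV11}. In the matroid case the guarantee is in expectation, and we take the best of polynomially many runs. This gives an oracle with $\alpha\beta\ge1-1/e-O(1/T)$. The loss of $O(1/T)$ adds $O(n)$ to the bound of Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Correlated influence}

The followers of a user all see the same post, so their reactions need not be independent. Suppose that each $D_u$ is an arbitrary unknown distribution on rows, and that the rows of different nodes remain independent. A node of out-degree $d$ now has $2^d-1$ parameters. The spread is no longer a function of the edge means, as the framework of \citet{CWYW16} requires.

We modify PhantomUCB in one place. In $\bar G_t$, a node of positive level draws its row uniformly from its last completed batch. The edges to the phantoms stay as before, and the oracle is applied to this live-edge model.

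\begin{corollary}
With this modification, Theorem~\ref{thm:upper} and Corollary~\ref{cor:poly} hold for arbitrary row distributions $D_u$.
\end{corollary}
\begin{proof}
Now $\hat D_{u,j}$ is the uniform distribution on the rows of table $(u,j)$. Lemma~\ref{lem:shuffle} holds if we permute whole rows. No other step in the proof of Theorem~\ref{thm:upper} uses independence within a row. The proof of Corollary~\ref{cor:poly} needs only the ability to sample live-edge graphs.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that online influence maximization with edge-level feedback has minimax regret $\widetilde\Theta(n\min\{T,\sqrt{nT}\})$, and that the upper bound can be attained with any standard approximation oracle. In the worst case, the cost of learning is set by the number of users, and does not grow with the number of edges or seeds.

Several questions remain. Our bounds differ by a factor of order $\log^3(nT)$, which we have not tried to optimize. For $k>1$, our lower bound restricts the seeds to a candidate set. If every $k$-subset of $V$ is feasible and $k$ grows with $n$, the upper bound still applies, but we do not know whether the minimax regret then decreases with $k$. Our analysis is distribution-independent, and it would be useful to have a distribution-dependent bound for the same algorithm. Finally, one may ask which other CMAB problems admit an analogue of the entry set, and hence regret below the square root of their number of base arms.

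\end{document}
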